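\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Sk}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\title{On uniform bounds of the mass matrix under time-dependent inertial parameters: A short proof by comparison with one reference body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Kaufmann and Reger proved that the mass matrix of an open kinematic chain has finite, positive uniform bounds if its time-dependent inertial parameters are uniformly physically consistent and upper bounded. Their result assumes constant kinematic parameters and a stacked body Jacobian whose singular values stay away from zero and infinity. We give a short, self-contained proof under the same hypotheses. The classical trace formula for the kinetic energy shows that the mass matrix is a monotone function of the pseudo-inertia matrices of the bodies. Comparing every body with multiples of one reference body then yields each bound in one line, with optimal numerical factors. For a bounded Jacobian and bounded parameter rates, the same comparison bounds the term caused by parameter variation and lowers its factor from $\sqrt{69N}$, for $N$ bodies, to the optimal value $2$. A short proof of the underlying matrix characterization of physical consistency, for Lebesgue mass densities, is included.

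\section{Introduction}
Stability proofs in adaptive robot control, such as those of \cite{slotine,pagilla}, use the mass matrix $M(q,\Theta)$ as a weight in a Lyapunov function. They therefore need bounds
\begin{align}\label{eq:goal}
  \alpha_1\Id_n\preceq M(q,\Theta(t))\preceq\alpha_2\Id_n
  \quad\text{for all } q\in\R^n,\ t\geq0,
\end{align}
with $0<\alpha_1\leq\alpha_2<\infty$. For constant inertial parameters $\Theta$, the chains that admit an upper bound are characterized in \cite{ghorbel}. Time-dependent parameters arise when a robot is loaded, and also when $\Theta(t)$ is an estimate produced by an update law that preserves physical consistency \cite{lee}. For bodies with changing mass densities, Kaufmann and Reger \cite{KR} derive the equation of motion
\begin{align}\label{eq:robot}
  M(q,\Theta)\ddot q+\big(C(q,\dot q,\Theta)+M(q,\dot\Theta)+H(q,\Psi)\big)\dot q+G(q,\Theta)
  =\tau+w-K(q)^\top\dot\Psi .
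\end{align}
Here $C$, $G$, $\tau$ and $w$ are the usual Coriolis, gravity, input and disturbance terms, $K$ is the stacked body Jacobian, and the terms in $\Psi$ account for mass moving inside the bodies. Their main structural result (\cite{KR}, Theorems~2 and~3, combined in Corollary~1) obtains~\eqref{eq:goal}, with explicit constants, from finite, positive uniform bounds on $K^\top K$ and on the $4\times4$ pseudo-inertia matrices of the bodies.

The proof in \cite{KR}, the only one known to us, treats the two bounds separately. Each time it takes a Schur complement of a shifted pseudo-inertia matrix, transforms it by a trace inequality, and rebuilds a $6\times6$ matrix through a second Schur complement. The upper bound also needs a relaxation and a limit. A third argument, based on estimating matrix entries, bounds $M(q,\dot\Theta)$.

\subsection{Contribution and outline}
We replace these three arguments by one observation: \emph{increasing the pseudo-inertia matrices in the semidefinite order increases the mass matrix.} Its proof is the nonnegativity of kinetic energy, applied to the \emph{difference} of two parameter vectors. The trace formula that expresses this nonnegativity is classical. It belongs to the $4\times4$ formulation of manipulator dynamics \cite{uicker,hollerbach} and is recorded in the form we need in (\cite{wensing}, Section~IV-C). Our contribution is to use it for a comparison with a reference body, which reduces the time-dependent problem to one fixed mass matrix.

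Section~\ref{sec:consistency} proves the characterization of physical consistency, and Section~\ref{sec:model} recalls the mass matrix. Section~\ref{sec:structure} contains the comparison lemma and the bounds. Theorems~\ref{thm:consistency}--\ref{thm:rate} and Corollary~\ref{cor:main} are numbered as in \cite{KR}, and each implies its counterpart there. No result of \cite{KR} is used in the proofs. We do not revisit the derivation of~\eqref{eq:robot} or the estimates of its terms in $\Psi$.

\subsection{Notation}
We write $\Id_p$ for the $p\times p$ identity, $\sym(p)$ for the real symmetric $p\times p$ matrices, and $A\preceq B$ if $B-A$ is positive semidefinite. Extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$, and $\sigma_{\max}$ is the spectral norm. For $x\in\R^3$, the matrix $\Sk(x)$ is defined by $\Sk(x)y=x\times y$. It satisfies
\begin{align}\label{eq:cross}
  \Sk(x)y=-\Sk(y)x,\qquad \Sk(x)^\top\Sk(x)=\|x\|^2\Id_3-xx^\top .
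\end{align}

\section{Physical consistency of inertial parameters}\label{sec:consistency}
A vector $\Phi\in\R^{10}$ of inertial parameters lists a mass $m\in\R$, a first moment $h\in\R^3$ and the six independent entries of an inertia matrix $I\in\sym(3)$. Its \emph{pseudo-inertia matrix} is
\begin{align}\label{eq:f}
  f(\Phi)=\begin{pmatrix}\Sigma&h\\h^\top&m\end{pmatrix},\qquad
  \Sigma=\tfrac12\tr(I)\Id_3-I .
\end{align}
Since $\tr(\Sigma)=\tfrac12\tr(I)$, we have
\begin{align}\label{eq:inverse}
  I=\tr(\Sigma)\Id_3-\Sigma ,
\end{align}
so $f:\R^{10}\to\sym(4)$ is a linear bijection.

\begin{definition}
The vector $\Phi$ is \emph{physically consistent} if $m>0$ and some function $\rho:\R^3\to[0,\infty)$ satisfies, in the sense of Lebesgue integrals,
\begin{align}\label{eq:moments}
  m=\int_{\R^3}\rho(x)\,\mathrm{d}x,\quad
  h=\int_{\R^3}\rho(x)x\,\mathrm{d}x,\quad
  I=\int_{\R^3}\rho(x)\Sk(x)^\top\Sk(x)\,\mathrm{d}x .
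\end{align}
\end{definition}

The following criterion is due to \cite{wensing}, building on \cite{traversaro}. Its strictness is proved in \cite{KR} through the equality case of the Schwarz inequality. We use the standard argument for moment matrices instead; see (\cite{wensing}, Remark~5) for this probabilistic viewpoint and \cite{rucker} for the integral form~\eqref{eq:gram}.

\begin{theorem}\label{thm:consistency}
A vector $\Phi\in\R^{10}$ is physically consistent exactly when $f(\Phi)\succ0$.
\end{theorem}

\begin{proof}
Put $\tilde x=(x^\top,1)^\top$. By~\eqref{eq:cross}, the linear bijection $I\mapsto\Sigma$ sends $\Sk(x)^\top\Sk(x)$ to $xx^\top$. Hence~\eqref{eq:moments}, including existence of the integrals, is equivalent to
\begin{align}\label{eq:gram}
  f(\Phi)=\int_{\R^3}\rho(x)\,\tilde x\tilde x^\top\mathrm{d}x .
\end{align}

Let $\Phi$ be physically consistent and $0\neq u\in\R^4$. The set $\{x:u^\top\tilde x=0\}$ is a plane or empty, so it has measure zero. The set $\{x:\rho(x)>0\}$ has positive measure because $m>0$. Thus $u^\top f(\Phi)u=\int\rho(x)(u^\top\tilde x)^2\,\mathrm{d}x>0$.

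Conversely, let $f(\Phi)\succ0$. Then $m>0$, and we set $c=h/m$ and $P=\Sigma/m-cc^\top$. For $0\neq y\in\R^3$ and $u=(y^\top,-c^\top y)^\top$ we get $m\,y^\top Py=u^\top f(\Phi)u>0$, so $P\succ0$. Let $\rho$ be $m$ times the Gaussian density with mean $c$ and covariance $P$. Its moments of order zero, one and two are $m$, $mc=h$ and $m(P+cc^\top)=\Sigma$, which is~\eqref{eq:gram}.
\end{proof}

\begin{remark}
If a bounded body is wanted, spread the mass $m$ uniformly over the parallelepiped $c+P^{1/2}[-\sqrt3,\sqrt3]^3$, which gives the same moments. This is a variant of the cuboid of \cite{traversaro}.
\end{remark}

\section{Mass matrix of the open kinematic chain}\label{sec:model}
\paragraph{Kinematics}
Consider an open chain of $N$ bodies with generalized coordinates $q\in\R^n$. As in \cite{KR}, the kinematic parameters are assumed constant throughout. Express the linear and angular velocity of each body-fixed frame in that frame, and stack these $N$ pairs. The result is $K(q)\dot q$ with a matrix $K(q)\in\R^{6N\times n}$, which is written $\mathcal{Q}(q)J(q)$ in \cite{KR}. Our proofs work for any map $K:\R^n\to\R^{6N\times n}$.

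\paragraph{Mass matrix}
Let $\Theta=(\Phi_1^\top,\ldots,\Phi_N^\top)^\top$ collect the inertial parameters of the bodies. The mass matrix is
\begin{align}\label{eq:M}
  M(q,\Theta)=K(q)^\top\diag\big(Z(\Phi_1),\ldots,Z(\Phi_N)\big)K(q),\qquad
  Z(\Phi)=\begin{pmatrix}m\Id_3&-\Sk(h)\\-\Sk(h)^\top&I\end{pmatrix}.
\end{align}
It is defined for every $\Theta\in\R^{10N}$, physically consistent or not, and it is linear in $\Theta$.

\paragraph{Reference body}
Let $\Phi^\circ$ be given by $m=1$, $h=0$ and $I=2\Id_3$, so that
\begin{align*}
  f(\Phi^\circ)=\Id_4,\qquad Z(\Phi^\circ)=\diag(\Id_3,2\Id_3).
\end{align*}
Let $\Theta^\circ$ consist of $N$ copies of $\Phi^\circ$, and put $M^\circ(q)=M(q,\Theta^\circ)$. Since $\Id_6\preceq Z(\Phi^\circ)\preceq2\Id_6$,
\begin{align}\label{eq:reference}
  K(q)^\top K(q)\preceq M^\circ(q)\preceq2K(q)^\top K(q).
\end{align}

\section{Structural properties}\label{sec:structure}
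All bounds below follow from one comparison principle.

\begin{lemma}\label{lem:monotone}
Let $\Theta,\Theta'\in\R^{10N}$ satisfy $f(\Phi_l)\preceq f(\Phi_l')$ for $l=1,\ldots,N$. Then $M(q,\Theta)\preceq M(q,\Theta')$ for all $q\in\R^n$.
\end{lemma}

\begin{proof}
By~\eqref{eq:M} and linearity of $f$ and $Z$, it suffices to show that $f(\Phi)\succeq0$ implies $Z(\Phi)\succeq0$, and to apply this to $\Phi=\Phi_l'-\Phi_l$. For $v,\omega\in\R^3$, form the $3\times4$ matrix $V=\begin{pmatrix}\Sk(\omega)&v\end{pmatrix}$. Then $Vf(\Phi)V^\top\succeq0$, so
\begin{align*}
  0\leq\tr\big(Vf(\Phi)V^\top\big)
  &=\tr\big(\Sigma\,\Sk(\omega)^\top\Sk(\omega)\big)+2v^\top\Sk(\omega)h+m\|v\|^2\\
  &\overset{\eqref{eq:cross}}{=}\omega^\top\big(\tr(\Sigma)\Id_3-\Sigma\big)\omega-2v^\top\Sk(h)\omega+m\|v\|^2\\
  &\overset{\eqref{eq:inverse}}{=}\begin{pmatrix}v\\\omega\end{pmatrix}^{\!\top}Z(\Phi)\begin{pmatrix}v\\\omega\end{pmatrix}.\qedhere
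\end{align*}
\end{proof}

\subsection{Boundedness of the mass matrix}
Let $\Theta(t)$, $t\geq0$, be any trajectory of inertial parameters. The hypotheses of \cite{KR} involve four quantities, some of which may be infinite:
\begin{align*}
  a&=\min_l\,\inf_{t\geq0}\lambda_{\min}\big(f(\Phi_l(t))\big), &
  \beta_1&=\inf_{q\in\R^n}\lambda_{\min}\big(K(q)^\top K(q)\big),\\
  b&=\max_l\,\sup_{t\geq0}\lambda_{\max}\big(f(\Phi_l(t))\big), &
  \beta_2&=\sup_{q\in\R^n}\lambda_{\max}\big(K(q)^\top K(q)\big).
\end{align*}

\begin{definition}
The map $K$ is \emph{normal} if $\beta_1>0$. The inertial parameters are \emph{uniformly physically consistent} if $a>0$, and \emph{upper bounded} if $b<\infty$.
\end{definition}

\paragraph{Positive lower uniform bound}
We compare each body with $a\Phi^\circ$.

\begin{theorem}\label{thm:lower}
Let $K$ be normal and the inertial parameters uniformly physically consistent. Then $a\beta_1>0$ and $M(q,\Theta(t))\succeq a\beta_1\Id_n$ for all $q\in\R^n$, $t\geq0$.
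\end{theorem}

\begin{proof}
Both $a$ and $\beta_1$ are positive by hypothesis. Since $f(\Phi_l(t))\succeq a\Id_4=f(a\Phi^\circ)$, Lemma~\ref{lem:monotone} and~\eqref{eq:reference} give
\[
  M(q,\Theta(t))\succeq aM^\circ(q)\succeq aK(q)^\top K(q)\succeq a\beta_1\Id_n .\qedhere
\]
\end{proof}

\paragraph{Finite upper uniform bound}
We now compare each body with $b\Phi^\circ$. The kinematic hypothesis is (\cite{KR}, Assumption~2):

\begin{assumption}\label{ass:upper}
Every constant $\Theta$ with $f(\Phi_l)\succ0$ for all $l$ satisfies $\sup_{q\in\R^n}\lambda_{\max}(M(q,\Theta))<\infty$.
\end{assumption}

Applied to $\Theta^\circ$, this assumption and~\eqref{eq:reference} yield
\begin{align}\label{eq:beta}
  \beta_2\leq\sup_{q\in\R^n}\lambda_{\max}\big(M^\circ(q)\big)<\infty .
\end{align}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:upper} hold, and let the inertial parameters be upper bounded and physically consistent at every time. Then $2b\beta_2<\infty$ and $0\preceq M(q,\Theta(t))\preceq2b\beta_2\Id_n$ for all $q\in\R^n$, $t\geq0$.
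\end{theorem}

\begin{proof}
Finiteness follows from $b<\infty$ and~\eqref{eq:beta}. By Theorem~\ref{thm:consistency}, $0\preceq f(\Phi_l(t))\preceq b\Id_4=f(b\Phi^\circ)$. So Lemma~\ref{lem:monotone} and~\eqref{eq:reference} give
\[
  0\preceq M(q,\Theta(t))\preceq bM^\circ(q)\preceq2bK(q)^\top K(q)\preceq2b\beta_2\Id_n .\qedhere
\]
\end{proof}

\paragraph{Both bounds together}
By Theorem~\ref{thm:consistency}, $a>0$ implies physical consistency at every time. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore combine into the main result.

\begin{corollary}\label{cor:main}
Let $K$ be normal, let Assumption~\ref{ass:upper} hold, and let the inertial parameters be uniformly physically consistent and upper bounded. Then~\eqref{eq:goal} holds with $\alpha_1=a\beta_1>0$ and $\alpha_2=2b\beta_2<\infty$.
\end{corollary}

\begin{remark}
For constant, physically consistent $\Theta$ we have $0<a\leq b<\infty$, and Lemma~\ref{lem:monotone} with~\eqref{eq:reference} gives $aK^\top K\preceq M\preceq2bK^\top K$ for any $K$. Such a mass matrix thus has a positive lower uniform bound exactly when $\beta_1>0$, and a finite upper one exactly when $\beta_2<\infty$. This recovers (\cite{KR}, Lemmas~1 and~2 and Corollary~2).
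\end{remark}

\subsection{Boundedness of the effect of parameter variation}
Lemma~\ref{lem:monotone} does not require the compared parameters to be physically consistent. It therefore also applies to $\dot\Theta$, and hence to the term $M(q,\dot\Theta)$ in~\eqref{eq:robot}.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:upper} hold, and let $\Theta$ be differentiable with
\[
  \mu=\max_l\,\sup_{t\geq0}\sigma_{\max}\big(f(\dot\Phi_l(t))\big)<\infty .
\]
Then $\sigma_{\max}\big(M(q,\dot\Theta(t))\big)\leq2\mu\beta_2<\infty$ for all $q\in\R^n$, $t\geq0$.
\end{theorem}

\begin{proof}
Since $-\mu\Id_4\preceq f(\dot\Phi_l(t))\preceq\mu\Id_4$, Lemma~\ref{lem:monotone} gives $-\mu M^\circ(q)\preceq M(q,\dot\Theta(t))\preceq\mu M^\circ(q)$. By~\eqref{eq:reference}, the eigenvalues of the symmetric matrix $M(q,\dot\Theta(t))$ lie in $[-2\mu\beta_2,2\mu\beta_2]$, and $\beta_2<\infty$ by~\eqref{eq:beta}.
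\end{proof}

The corresponding bound in (\cite{KR}, Theorem~4) is $\sqrt{69N}\,\mu\beta_2$.

\begin{remark}
The numerical factors $1$, $2$ and $2$ in Theorems~\ref{thm:lower}--\ref{thm:rate} cannot be improved in general. Take $N=n=1$ and $\Theta(t)=(2+\sin t)\Phi^\circ$, so that $a=1$, $b=3$ and $\mu=1$. If the body slides along the first axis of its frame, then $K=(1,0,0,0,0,0)^\top$, and $M=2+\sin t$ attains $a\beta_1=1$. If it turns about the third axis, then $K=(0,0,0,0,0,1)^\top$. In that case $M=2(2+\sin t)$ attains $2b\beta_2=6$, and $M(q,\dot\Theta)=2\cos t$ attains $2\mu\beta_2=2$.
\end{remark}

\section{Conclusion and related work}
The bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper} and the notions in their hypotheses are due to Kaufmann and Reger \cite{KR}. The closest predecessor of our proof is \cite{wensing}, which records the trace formula and the qualitative fact that $f(\Phi)\succ0$ implies $Z(\Phi)\succ0$. Reference bodies also appear in \cite{rucker}, where they are deformed to parameterize the physically consistent inertias.

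The step taken here is to apply the semidefinite form of that qualitative fact to the differences $\Phi_l-a\Phi^\circ$, $b\Phi^\circ-\Phi_l$ and $\mu\Phi^\circ\pm\dot\Phi_l$. This replaces the four Schur complement steps and the entrywise estimates in the proofs of (\cite{KR}, Theorems~2--4). It also explains the constants: $1$ and $2$ are the mass and the moment of inertia of the body whose pseudo-inertia matrix is the identity. Since the argument is pointwise in time, it applies equally to an estimated mass matrix $M(q,\hat\Theta(t))$ whenever the kinematics and the estimates satisfy the stated hypotheses.

\end{document}
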